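# Spatial Resolution in Positron Emission Tomography for Arbitrary Source Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an idealized model of positron emission tomography. One observes $n$ independent lines, each with uniformly distributed direction and each passing through an unobserved point drawn from an arbitrary probability measure $\mu$ on $\mathbb R^d$. Let $\rho_n(x)$ be the infimum of the radii $r$ for which the square of the expected number of emissions in $B(x,r)$ exceeds the expected number of lines meeting $B(x,r)$.

We show that this function governs the attainable spatial resolution. With high probability, one estimator with no tuning parameter places all but a fraction $\epsilon$ of the mass within distance $4\rho_t(x)$ of its true position $x$, where $t=c\epsilon^2n/\log n$. Conversely, for every $\mu$, no estimator does essentially better uniformly over the measures whose ball masses are comparable to those of $\mu$, outside mass $\epsilon$ and up to an additive $1/n$. The bounds match up to constant factors in the distance, logarithmic factors in $n$, and an additive $O(\epsilon)$ in the mass.

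The results also hold with $k$-planes in place of lines. For measures on the unit ball with unknown support satisfying an Assouad covering condition of dimension $s$, we show that the minimax risk in the Wasserstein distance $W_p$ has order $n^{-1/\max(2p,\,s,\,2s-d+k)}$, up to logarithms in two borderline cases. This rate is attained without knowledge of $s$ or $p$.

# Chapter 1. Introduction

## 1.1 Overview

In positron emission tomography (PET), a tracer is distributed in the body according to an unknown probability measure $\mu$, which we call the source. Each decay reveals a randomly oriented line through the point where it occurred. The question addressed here is how finely $n$ such lines resolve the source, and how the answer varies from one part of the source to another.

Kuruc [Kur94, sec. 1.1] pointed to the growth of resolution with $n$ as a question that parametric models are ill suited to express. He also objected that the nonparametric rates of Johnstone and Silverman [JS90] depend on smoothness conditions that are hard to verify. He therefore allowed $\mu$ to be arbitrary and measured the error in a weak metric. He determined the negative Sobolev norms for which the worst-case risk has the parametric order. We keep his model and his use of weak metrics, but seek an answer for each individual source.

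**Definition 1.1.1** Fix integers $1\le k<d$ and put $m=d-k$. Let $X$ have law $\mu\in P(\mathbb R^d)$, and let $V$ be an independent, uniformly distributed $m$-dimensional subspace. The law of the $k$-plane $X+V^\perp$ is denoted by $T\mu$. We observe $n$ independent planes $\ell_1,\dots,\ell_n$ with law $T\mu$.

PET is the case $k=1$. In general, one observes a single random $m$-dimensional projection of each sample point.

**Definition 1.1.2** For a closed ball $B$, let $[B]$ be the set of planes meeting $B$, and put $b(x,r)=T\mu[B(x,r)]$. The ball $B(x,r)$ is *$t$-visible* if
$$t\,\mu(B(x,r))^2>b(x,r).$$
The *resolution function* and the *unresolved mass* of $\mu$ are
$$\rho_t(x)=\inf\{r>0: B(x,r)\text{ is $t$-visible}\},\qquad F_t(h)=\mu\{x:\rho_t(x)>h\},$$
where $\inf\emptyset=\infty$. Note that $F_t(h)$ is nonincreasing in both $t$ and $h$.

With $t$ observations, a ball is visible when its own expected count exceeds the square root of the expected count through it. This is a form of Rose's rule of thumb for detecting a feature against a known background [Ros48]. We shall prove that it governs the reconstruction of an entirely unknown measure.

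Chapter 3 gives lower bounds in terms of $\rho_t$, and chapter 4 gives the corresponding upper bound. Chapter 5 finds minimax Wasserstein rates for sources with low-dimensional support. It shows, for example, that under an Assouad covering condition of dimension $s<m$, planes give the same rate as the emission points themselves.

We now describe the closest earlier work.

- Budinger et al. [BDG78] computed the noise of standard reconstructions from emission data. For a uniform planar source with $N$ resolution cells, the count required is of order $N^{3/2}$. Resolution limits based on testing between specified alternatives are given in [KMW20] for microscopy and in [WF26] for X-ray tomography.
- Spatially adaptive tomographic estimators under smoothness conditions go back to [Don95]. Reconstruction of measures from PET data is studied in the high-count limit in [MW24].
- Global comparisons between weak distances of measures and of their projections are proved in [TM26] and [Zig26]. Logarithmic minimax rates for restricted directions are proved in [Cho26].
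- A kernel comparable to the one defining $b(x,r)$ appears in the dimension profiles of Falconer and Howroyd [FH97].

We know of no earlier two-sided bound on the resolution for an arbitrary source, and of no earlier determination of the tomographic rates for unknown low-dimensional supports.

## 1.2 Loss functions and local minimax risk

**Definition 1.2.1** For $h>0$, let
$$\Delta_h(\mu,\mu')=\inf \mathbb P(|X-X'|>h),$$
where the infimum is over couplings $(X,X')$ of $\mu$ and $\mu'$. This is the fraction of the mass that is misplaced by more than $h$. The Prohorov distance is $\inf\{h:\Delta_h\le h\}$. The Wasserstein distance is $W_p=\inf(\mathbb E|X-X'|^p)^{1/p}$.

No lower bound can hold at a single source, since an estimator may ignore the data and guess that source. We therefore take the maximum risk over sources that resemble $\mu$. The use of all relabelings of a discrete distribution in [VV16] is in a similar spirit.

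**Definition 1.2.2** Let $K\ge1$. We write $\mu'\in\mathcal N_n(\mu;\epsilon,K)$ if there is a coupling $(X,X')$ of $\mu$ and $\mu'$ such that, with probability at least $1-\epsilon$, for all $r>0$,
$$
\begin{aligned}
\mu'(B(X',r))&\le K\mu(B(X,Kr))+1/n,\\
\mu(B(X,r))&\le K\mu'(B(X',Kr))+1/n.
\end{aligned}\tag{1.1}
$$

Thus corresponding balls have comparable expected counts at every scale, up to one emission. Our main result, theorem 4.2.1, states that for $K$ large enough in terms of $d$ and $\epsilon$,
$$F_{Cn(\log n)^{2+m/2}}(Ch)-\epsilon\ \le\ \inf_{\hat\mu}\sup_{\mu'\in\mathcal N_n(\mu;\epsilon,K)}\mathbb E\,\Delta_h(\mu',\hat\mu)\ \le\ F_{n/(C\log n)}(h/C)+2\epsilon .$$
The constant $C$ does not depend on $\mu$, $h$ or $n$, and the estimator does not depend on $\mu$, $h$, $\epsilon$ or $K$. For pixel images we also prove a lower bound over the class $\mu/2\le\mu'\le2\mu$ (theorem 3.2.1).

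## 1.3 Notation

Balls are closed, and $n\ge2$. The uniform distribution on $B(0,r)$ and its density are both denoted by $U_r$. The orthogonal projection onto $V$ is $\pi_V$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters indicated in the section concerned. We write $f\asymp g$ if $cg\le f\le Cg$.

# Chapter 2. The $k$-Plane Transform

This chapter collects the facts about $T$ that we need. Section 2.1 treats counts and densities, and section 2.2 gives an inversion formula in terms of $b$.

## 2.1 The transform on measures

We extend $T$ linearly to finite measures. Writing a plane as $y+V^\perp$ with $y\in V$, let $d\ell$ be Lebesgue measure in $y$ integrated against the uniform law of $V$. When $T\sigma$ has a density with respect to $d\ell$, we denote the density by $T\sigma$ as well.

If $\sigma$ has density $f$, then $T\sigma(\ell)=\int_\ell f$. For two measures with densities, integration in polar coordinates gives
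$$\int T\sigma\,T\sigma'\,d\ell=c\,I(\sigma,\sigma'),\qquad I(\sigma,\sigma')=\iint|x-y|^{-m}\,d\sigma(x)\,d\sigma'(y).\tag{2.1}$$
If $\sigma$ is any compactly supported measure with $I(\sigma,\sigma)<\infty$, then $T\sigma$ has a density and $\int(T\sigma)^2d\ell\le CI(\sigma,\sigma)$ [Mat95, thm. 9.7].

**Lemma 2.1.1** *For all $x$, $r>0$ and $R\ge1$,*
$$\mu(B(x,r))\le b(x,r)\asymp\sum_{j\ge0}2^{-jm}\mu(B(x,2^jr)),\qquad b(x,Rr)\le CR^mb(x,r).\tag{2.2}$$
*Every $t$-visible ball has mass greater than $1/t$. For $t>1$, the function $\rho_t$ is finite and upper semicontinuous.*

*Proof.* For a unit vector $e$, the variable $|\pi_Ve|^2$ has the beta distribution with parameters $m/2$ and $k/2$. Hence a random plane through $y$ meets $B(x,r)$ with probability $\asymp\min\{1,(r/|x-y|)^m\}$. This gives (2.2), and the bound on the mass of a visible ball follows.

If $t>1$, all sufficiently large balls are visible. Suppose that $B(x,r)$ is visible and $|x'-x|\le\delta$. Then
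$$B(x,r)\subset B(x',r+\delta)\subset B(x,r+2\delta).$$
Since $b(x,\cdot)$ is right continuous, $B(x',r+\delta)$ is visible when $\delta$ is small. $\square$

**Example 2.1.2** Call $\mu$ *$s$-regular* if $\mu(B(x,r))\asymp r^s$ for all $x$ in its support and $r\le1$. By (2.2), on the support and for large $t$,
$$\rho_t\asymp\begin{cases}t^{-1/s},&0<s<m,\\ (t/\log t)^{-1/m},&s=m,\\ t^{-1/(2s-m)},&m<s\le d.\end{cases}$$
The same computation applies to mixtures. In three-dimensional PET, let $\mu$ be a mixture of the uniform measures on a segment, a sphere and a solid ball, pairwise disjoint. On these three sets $\rho_t$ has orders $t^{-1}$, $(t/\log t)^{-1/2}$ and $t^{-1/4}$.

**Example 2.1.3** Visibility is not monotone in the radius. In planar PET, let $\mu$ be uniform on a square grid of $N$ points in the unit square, with $t^{2/3}\ll N<t$. Balls centered on the grid with radii between $N^{-1/2}$ and $ct^{-1/3}$ are not visible. Nevertheless $\rho_t=0$ on the grid, because $b(x,r)\to\mu\{x\}$ as $r\to0$.

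## 2.2 Inversion

The next lemma is the classical filtered backprojection formula, written in terms of $b$.

**Lemma 2.2.1** *Let $\psi\in C_c^\infty(\mathbb R^d)$ be radial. There is a smooth function $\gamma$ on $[0,\infty)$, with $|\gamma(v)|\le C_\psi(1+v)^{-d}$ and $|\gamma'(v)|\le C_\psi(1+v)^{-d-1}$, such that for all $\mu$, $z$ and $r>0$,*
$$\int\psi\Big(\frac{y-z}r\Big)d\mu(y)=\int\gamma\Big(\frac{\operatorname{dist}(z,\ell)}r\Big)dT\mu(\ell)=-\int_0^\infty\gamma'(v)\,b(z,rv)\,dv.\tag{2.3}$$

*Proof.* Write $\hat\psi(\xi)=\Psi(|\xi|)$. For $y\in\mathbb R^m$, define
$$\gamma(|y|)=c\int_{\mathbb R^m}|\xi|^k\Psi(|\xi|)e^{i\xi\cdot y}\,d\xi .$$
In polar coordinates, $\mathbb E\int_V|\xi|^kf(\xi)\,d\xi$ is a constant multiple of $\int_{\mathbb R^d}f$. Fourier inversion therefore gives $\mathbb E\gamma(|\pi_Vy|)=\psi(y)$ for a suitable $c$. This is the first equality. The second follows from $\gamma(u)=-\int_u^\infty\gamma'$.

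Up to a constant, $\gamma(|\cdot|)$ is obtained by applying $(-\Delta)^{k/2}$ to the projection of $\psi$ onto $\mathbb R^m$, which is smooth and compactly supported. Away from the origin, the kernel of this operator is a constant multiple, possibly zero, of $|y|^{-m-k}=|y|^{-d}$. The decay estimates follow. $\square$

# Chapter 3. Lower Bounds on Local Minimax Risk

In section 3.1 we show that the unresolved mass of an arbitrary source cannot be located. In section 3.2 we show that, for pixel images, a lower bound already follows from reweighting the source. Constants in this chapter may depend on $\epsilon$.

## 3.1 Arbitrary sources

The difficulty is that $\mu$ may have fine structure, which the competing sources must retain and which could reveal their position. We conceal it by a random deformation acting at many scales.

**Theorem 3.1.1** *Let $0<\epsilon<1/2$. There are $K$ and $C$, depending only on $d$ and $\epsilon$, such that for all $\mu\in P(\mathbb R^d)$, $h>0$ and $n\ge2$,*
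$$\inf_{\hat\mu}\sup_{\mu'\in\mathcal N_n(\mu;\epsilon,K)}\mathbb E\,\Delta_h(\mu',\hat\mu)\ge F_t(Ch)-\epsilon,\qquad t=Cn(\log n)^{2+m/2}.$$

*Proof.* Put $\eta=\epsilon/5$. The problem is invariant under dilations, so we may assume $h=\eta/16$. Let $A=\{\rho_t>1\}$. We shall bound the risk below by $\mu(A)-5\eta$.

Let $J=\lceil\log_2t\rceil$. By enlarging the constant in the definition of $t$, we can make
$$nJ^{2+m/2}/t\tag{3.1}$$
as small as we wish, uniformly in $n$. None of the constants below depends on $t$.

*The prior.* Partition $\mathbb R^d$ into half-open unit lattice cubes $Q$ with centers $c_Q$. Let $\mu_Q$ be the restriction of $\mu$ to $A\cap Q$, and let $w_Q$ be its mass. We consider only cubes with $w_Q>0$. Put
$$b_Q=\sum_{j=0}^J2^{-jm}\mu(B(c_Q,d2^j))\le2,\qquad \delta_Q=\min\{1,(tb_Q)^{-1/m}\}.\tag{3.2}$$

Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. Let the vectors $v_{Q,j,z}$ be independent with law $U_1$, and define
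$$g_Q(x)=x+a\sum_{j=0}^J2^{-j}\sum_{z\in\mathbb Z^d}\chi(2^jx-z)\,v_{Q,j,z}.$$
Here $a=c/J$, with $c$ so small that $g_Q-\mathrm{id}$ is bounded by $1$ and has Lipschitz constant at most $1/2$.

Independently for each $Q$, let $u_Q$ be uniform on the cube of side $1/2$ concentric with $Q$. With $\theta=h/(2d)$, put
$$\Phi_Q(x,\zeta)=u_Q+\theta\big(g_Q(x)+\delta_Q\zeta-c_Q\big).$$
Let $\sigma_Q$ be the image of $\mu_Q\times U_1$ under $\Phi_Q$. It is supported in $B(u_Q,h)$. Moreover,
$$B(u_Q,2h)\subset Q,\qquad \mathbb P\big(y\in B(u_Q,2h)\big)\le(8h)^d\le\eta\quad\text{for every }y.\tag{3.3}$$
The random source is
$$\mu'=(1-\eta)\Big(\mu|_{A^c}+\sum_Q\sigma_Q\Big)+\eta\beta,\qquad \beta=\frac1{J+1}\sum_{j=0}^J\mu*U_{3d2^j}.$$
By lemma 3.1.3 below, every realization belongs to $\mathcal N_n(\mu;\epsilon,K)$.

*The Bayes risk.* Replace the data by a Poisson process with intensity $n'T\mu'$, where $n'=4n/\eta$. By Chebyshev's inequality it has fewer than $n$ points with probability at most $\eta$. It therefore suffices to prove the bound $\mu(A)-4\eta$ in the Poisson experiment.

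Let $\hat\mu$ be any estimator. In any coupling, the mass in $B(u_Q,h)$ that moves by at most $h$ is at most $\hat\mu(B(u_Q,2h))$. Hence
$$\Delta_h(\mu',\hat\mu)\ge\mu(A)-\eta-\sum_Q\min\{w_Q,\hat\mu(B(u_Q,2h))\}.\tag{3.4}$$

Fix $Q$. The data are the superposition of the planes generated by $\eta\beta+(1-\eta)\sigma_Q$ and a process independent of these planes and of $u_Q$. By lemma 3.1.4 below, the law of the data given $u_Q$ is within variational distance $\eta$ of a law that does not depend on $u_Q$. Replacing $u_Q$ by an independent copy, while keeping the data, thus changes their joint law by at most $2\eta$. By (3.3),
$$\mathbb E\min\{w_Q,\hat\mu(B(u_Q,2h))\}\le\eta\,\mathbb E\hat\mu(Q)+2\eta w_Q .$$
The sum over $Q$ is at most $3\eta$. Substituting this in (3.4) proves the theorem. $\square$

We now supply the lemmas. The first turns invisibility into a bound on concentration and is used in the other two.

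**Lemma 3.1.2** *For all $y$ and $r>0$,*
$$\mu_Q(B(y,r))\le C\omega(r),\qquad\text{where }\ \omega(r)=1/t+(b_Qr^m/t)^{1/2}.$$

*Proof.* Let $x\in A\cap Q$. By (2.2), $b(x,1)\le C(b_Q+1/t)$. Put
$$S=\sup_{0<r\le1}\mu(B(x,r))/\omega(r),$$
which is at most $t$. For $r\le1$, split the sum in (2.2) at $2^jr=1$, and use $\omega(2^jr)\le2^{jm/2}\omega(r)$. This gives
$$b(x,r)\le Cr^mb(x,1)+CS\omega(r).$$
Since $B(x,r)$ is not visible,
$$\mu(B(x,r))^2\le b(x,r)/t\le C(1+S)\,\omega(r)^2 .$$
Thus $S^2\le C(1+S)$, and so $S\le C$.

A ball of radius $r\le1/2$ that meets $A\cap Q$ lies in a ball of radius $2r$ centered in $A\cap Q$. This proves the lemma for such $r$. For larger $r$, cover $Q$ by boundedly many balls of radius $1/2$. $\square$

**Lemma 3.1.3** *If $K$ is large enough and (3.1) is small enough, every realization of $\mu'$ belongs to $\mathcal N_n(\mu;\epsilon,K)$.*

*Proof.* Draw $X$ from $\mu$ and $\zeta$ from $U_1$. With probability $\eta$, draw $X'$ from $\beta$. Otherwise, put $X'=X$ if $X\notin A$, and $X'=\Phi_Q(X,\zeta)$ if $X\in A\cap Q$.

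Sort the cubes into $2^d$ classes by the parities of their coordinates. Distinct cubes of one class are at distance at least $1$. For a class $e$, let $\tau_e=\sum_{Q\in e}\mu_Q$ and $\tau_e'=\sum_{Q\in e}\sigma_Q$.

Consider $x\in Q$ and $y\in Q'$, with $Q,Q'\in e$, and any images $x'=\Phi_Q(x,\zeta)$ and $y'=\Phi_{Q'}(y,\zeta')$. If $Q\ne Q'$, then $|x'-y'|\asymp|x-y|$, because $x'\in Q$ and $y'\in Q'$. If $Q=Q'$ and $|x-y|>8\delta_Q$, then
$$\theta|x-y|/4\le|x'-y'|\le2\theta|x-y| .$$
The remaining points $y$ have mass $\mu_Q(B(x,8\delta_Q))\le C/t$, by lemma 3.1.2. Hence, for all $r$,
$$\tau_e'(B(x',r))\le\tau_e(B(x,Cr))+C/t,\qquad \tau_e(B(x,r))\le\tau_e'(B(x',Cr))+C/t.\tag{3.5}$$
We treat $A^c$ as one more class, with $\tau_e=\tau_e'=\mu|_{A^c}$. For this class (3.5) is trivial.

The Besicovitch maximal inequality [Mat95, thm. 2.19] states that, for finite measures $\tau$ and $\lambda$,
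$$\tau\{x:\lambda(B(x,r))>K_1\tau(B(x,r))\text{ for some }r\}\le C\lambda(\mathbb R^d)/K_1 .$$
Apply it to the pairs $(\tau_e,\mu)$ and $(\tau_e',\mu')$, with $K_1$ large. Then, with probability at least $1-2\eta$, the point $X'$ was not drawn from $\beta$ and
$$\mu(B(X,r))\le K_1\tau_e(B(X,r)),\qquad \mu'(B(X',r))\le K_1\tau_e'(B(X',r))$$
for all $r$, where $e$ is the class of $X$. Since $\tau_e\le\mu$ and $\tau_e'\le2\mu'$, these inequalities and (3.5) give (1.1) once $CK_1/t\le1/n$. $\square$

The last lemma uses the second moment method of minimax testing [IS03].

**Lemma 3.1.4** *Fix $Q$ and $u_Q$. Let $P_0$ be the law of the Poisson process with intensity $n'\eta T\beta$. Let $P_1$ be the law of the Poisson process with intensity $n'T(\eta\beta+(1-\eta)\sigma_Q)$, averaged over $g_Q$. If (3.1) is small enough, the variational distance between $P_0$ and $P_1$ is at most $\eta$.*

*Proof.* If $tb_Q\le1$, then $w_Q\le C/t$ by lemma 3.1.2. The probability that $\sigma_Q$ generates any plane is then at most $Cn/t$, and we are done.

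Assume $tb_Q>1$. Write $g=g_Q$, $\sigma=\sigma_Q$, $\delta=\delta_Q$ and $\alpha=(b_Q/t)^{1/2}$. Then $\delta\ge2^{-J-1}$ and $1/t=\alpha\delta^{m/2}$. Lemma 3.1.2 becomes
$$\mu_Q(B(y,r))\le C\alpha r^{m/2}\qquad(r\ge\delta).\tag{3.6}$$
The same bound holds for the image of $\mu_Q$ under the bi-Lipschitz map $g$. After convolution with $U_\delta$, a ball of radius $r<\delta$ has mass at most $C(r/\delta)^d\alpha\delta^{m/2}$. Hence every realization of $\sigma$ satisfies
$$\sigma(B(y,r))\le C\alpha r^{m/2}\qquad(r>0).\tag{3.7}$$

*Reduction to an energy.* On $B(c_Q,2d2^j)$, the density of $\mu*U_{3d2^j}$ is at least $c2^{-jd}\mu(B(c_Q,d2^j))$. A plane meeting $Q$ intersects $B(c_Q,2d2^j)$ in a set of $k$-dimensional measure at least $c2^{jk}$. Thus $T\beta\ge cb_Q/J$ on the planes meeting $Q$.

Let $\lambda_0=n'\eta T\beta$ and $\lambda_\sigma=n'(1-\eta)T\sigma$. Given $\sigma$, the likelihood ratio with respect to $P_0$ is
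$$e^{-\int\lambda_\sigma}\prod_i\big(1+\lambda_\sigma(\ell_i)/\lambda_0(\ell_i)\big).$$
If $\sigma'$ is an independent copy of $\sigma$, it follows from (2.1) that
$$1+\chi^2(P_1,P_0)=\mathbb E\exp\Big(\int\frac{\lambda_\sigma\lambda_{\sigma'}}{\lambda_0}\,d\ell\Big)\le\mathbb E\exp\Big(\frac{CnJ}{b_Q}I(\sigma,\sigma')\Big).\tag{3.8}$$

*Moments of the energy.* Fix $\sigma'$. Then $I(\sigma,\sigma')=\int H(g(x))\,d\mu_Q(x)$, where
$$H(y)=\iint|u_Q+\theta(y+\delta\zeta-c_Q)-z|^{-m}\,dU_1(\zeta)\,d\sigma'(z).$$
Since $m<d$, the average of $|\cdot-z|^{-m}$ over $B(y,r)$ is at most $C\max(r,|y-z|)^{-m}$. Summing (3.7) over dyadic shells, we obtain
$$H\le C\alpha\delta^{-m/2},\qquad H*U_r\le C\alpha r^{-m/2}\quad(r>0).\tag{3.9}$$

Let $x_1,\dots,x_q\in Q$, and let $D=\min\{1,|x_q-x_1|,\dots,|x_q-x_{q-1}|\}$. We claim that
$$\mathbb E\big[H(g(x_q))\mid g(x_1),\dots,g(x_{q-1})\big]\le C\alpha J^{m/2}\max(D,\delta)^{-m/2}.\tag{3.10}$$
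If $D\le3\sqrt d\,2^{-J}$, then $D\le C\delta$, and the first bound in (3.9) applies.

Otherwise, let $j$ be the least integer with $3\sqrt d\,2^{-j}<D$. Then $0\le j\le J$ and $2^{-j}\asymp D$. Choose $z$ with $\chi(2^jx_q-z)=1$. The function $\chi(2^j\cdot-z)$ vanishes at $x_1,\dots,x_{q-1}$. Condition on all the vectors defining $g$ except $v_{Q,j,z}$. This determines $g(x_1),\dots,g(x_{q-1})$ and leaves $g(x_q)$ uniform on a ball of radius $a2^{-j}\asymp D/J$. The second bound in (3.9) now proves (3.10).

By (3.6), each dyadic shell about $x_i$ contributes at most $C\alpha$ to
$$\int\max(|x-x_i|,\delta)^{-m/2}\,d\mu_Q(x),$$
and there are at most $CJ$ shells. Also $w_Q\le C\alpha$. The integral of the right side of (3.10) with respect to $d\mu_Q(x_q)$ is therefore at most $Cq\alpha^2J^{1+m/2}$. By induction on $q$,
$$\mathbb E\,I(\sigma,\sigma')^q\le q!\,\big(C\alpha^2J^{1+m/2}\big)^q .$$

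Expand the exponential in (3.8) and use $\alpha^2=b_Q/t$. We find
$$\chi^2(P_1,P_0)\le\sum_{q\ge1}\big(CnJ^{2+m/2}/t\big)^q\le\eta^2$$
when (3.1) is small. The variational distance is at most $\sqrt{\chi^2}$. $\square$

**Remark 3.1.5** The sources used in the proof are obtained from $\mu$ by moving mass a distance at most $Ch$ and adding the diffuse component $\eta\beta$. The convolution with $U_{\delta_Q}$ smooths structure that carries less than one expected emission. The proof uses both tolerances in definition 1.2.2. We do not assert the bound for a statistician who knows, for example, the exact support of an arbitrary $\mu$.

## 3.2 Pixel images

When the source is constant on pixels, it supplies its own background, and no deformation is needed.

**Theorem 3.2.1** *Let $0<\epsilon<1/2$, and suppose that $\mu$ has a density that is constant on each cube of the lattice $h\mathbb Z^d$. Then, with $C=C(d,\epsilon)$ and $t=Cn\log n$,*
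$$\inf_{\hat\mu}\sup_{\mu/2\le\mu'\le2\mu}\mathbb E\,\Delta_{h/C}(\mu',\hat\mu)\ge\tfrac14F_t(dh)-\epsilon .$$

*Proof.* Take $h=1$, and define $J$ and $b_Q$ as in section 3.1. In this proof $\mu_Q=\mu|_Q$ and $w_Q=\mu(Q)$. Let $\mathcal Q$ be the set of cubes containing a point with $\rho_t>d$. By (2.2),
$$tw_Q^2\le C(b_Q+1/t)\qquad(Q\in\mathcal Q).\tag{3.11}$$

Cut every cube into two congruent boxes. For each $Q\in\mathcal Q$, let a fair coin select one box. Multiply the density by $3/2$ on that box and by $1/2$ on the other, and call the resulting source $\mu'$. The points within distance $\delta$ of the boundary of their box have $\mu'$-mass at most $C\delta$. Hence
$$\Delta_\delta(\mu',\hat\mu)\ge\tfrac12\sum_{\text{boxes }D}|\mu'(D)-\hat\mu(D)|-C\delta .$$

Put $i_Q=\int(T\mu_Q)^2/T\mu\,d\ell$. Reversing the coin of $Q$ gives a $\chi^2$ divergence of at most $2i_Q$ for one observation. By Pinsker's inequality, the variational distance for $n$ observations is at most $\sqrt{ni_Q}$. The two-point bound, applied to each coin as in Assouad's lemma [Tsy09, ch. 2], gives
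$$\mathbb E\Delta_\delta(\mu',\hat\mu)\ge\tfrac14\sum_{Q\in\mathcal Q}w_Q\big(1-\sqrt{ni_Q}\big)-C\delta.\tag{3.12}$$

Let $e_Q=\int T\mu_Q/T\mu\,d\ell$, with $0/0=0$. If $R$ is a dyadic cube of side $2^j$, then $\sum_{Q\subset R}e_Q$ is at most the measure of the planes meeting $R$, which is at most $C2^{jm}$. The balls $B(c_Q,d2^j)$ with $Q\subset R$ lie in a fixed dilate of $R$, and these dilates have bounded overlap. Summing over $R$ and then over $j$ gives $\sum_Qb_Qe_Q\le CJ$.

We have $i_Q\le w_Q$, and also $i_Q\le Cw_Qe_Q$ because $T\mu_Q\le Cw_Q$. Use the first bound when $tb_Q\le1$ and the second otherwise. By (3.11),
$$\sum_{Q\in\mathcal Q}w_Qi_Q\le\frac Ct\sum_Q(w_Q+b_Qe_Q)\le\frac{CJ}t .$$
By the Cauchy–Schwarz inequality, the right side of (3.12) is at least $\frac14F_t(d)-C\sqrt{nJ/t}-C\delta$. Choose $\delta$ small and the constant in $t$ large. $\square$

# Chapter 4. Upper Bounds on Local Minimax Risk

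In section 4.1 we construct an estimator that attains the resolution $\rho_t$ throughout the source. In section 4.2 we combine this with the lower bound.

## 4.1 A minimum distance estimator

Like the estimator of [Kur94, ch. 5], ours fits the transform of a probability measure to the empirical measure of the planes. The distance we use weighs each ball according to its own counting noise.

**Definition 4.1.1** For probability measures $\nu,\nu'$ on the set of planes, let
$$\kappa(\nu,\nu')=\sup_B\big|\sqrt{\nu[B]}-\sqrt{\nu'[B]}\big|,$$
where the supremum is over all balls. Let $\nu_n$ be the empirical measure of $\ell_1,\dots,\ell_n$. Choose $\hat\mu_n\in P(\mathbb R^d)$ to minimize $\kappa(T\hat\mu_n,\nu_n)$ to within $n^{-1/2}$.

The supremum may be restricted to rational centers and radii. The criterion is thus a Borel function, and a universally measurable choice of $\hat\mu_n$ exists [BS78, prop. 7.50].

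**Theorem 4.1.2** *Let $\mu\in P(\mathbb R^d)$ be arbitrary. With probability at least $1-1/n$, the following holds. For every $t>1$ there is a coupling $(X,\hat X)$ of $\mu$ and $\hat\mu_n$ such that*
$$\mathbb P\big(|X-\hat X|>4\rho_t(X)\big)\le C\sqrt{\frac{t\log n}n},$$
*where $C$ depends only on $d$.*

*Proof.* The function $r^2-\operatorname{dist}(z,\ell)^2$ is a quadratic polynomial in $(z,r)$ whose coefficients are functions of $\ell$. The sets $[B]$ are therefore nonnegativity sets of functions in a fixed finite-dimensional space, and they form a Vapnik–Chervonenkis class.

The relative deviation inequalities for such a class [BBL05, thm. 5.1] state that, with probability at least $1-1/n$,
$$|\nu_n[B]-T\mu[B]|\le C\sqrt{\max(\nu_n[B],T\mu[B])\,\frac{\log n}n}$$
for all $B$. On this event $\kappa(T\mu,\nu_n)\le C\sqrt{\log n/n}$. By the definition of $\hat\mu_n$ and the triangle inequality, a bound of the same form holds for $\kappa(T\mu,T\hat\mu_n)$. Now apply the following proposition. $\square$

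**Proposition 4.1.3** *Let $\mu,\mu'\in P(\mathbb R^d)$, $\kappa=\kappa(T\mu,T\mu')$ and $t>1$, and let $\rho_t$ be the resolution function of $\mu$. There is a coupling of $\mu$ and $\mu'$ with*
$$\mathbb P\big(|X-X'|>4\rho_t(X)\big)\le C\kappa\sqrt t .$$

*Proof.* We may assume $\kappa\sqrt t\le1$. For a compact set $A$ and $\delta\ge0$, put
$$A_\delta=\{y:|x-y|\le4\rho_t(x)+4\delta\text{ for some }x\in A\}.$$
By lemma 2.1.1, the set $\{(x,y):|x-y|>4\rho_t(x)\}$ is open. By Strassen's theorem [Vil03, thm. 1.27] and inner regularity, its minimal probability under a coupling is $\sup_A\{\mu(A)-\mu'(A_0)\}$, with $A$ compact. Compactness and upper semicontinuity give $A_\delta\downarrow A_0$ as $\delta\downarrow0$. It is thus enough to prove
$$\mu(A)\le\mu'(A_\delta)+C\kappa\sqrt t\qquad(\delta>0).$$

About each $x\in A$, choose a visible ball of radius less than $\rho_t(x)+\delta$. Compactness and the Vitali covering lemma give finitely many disjoint balls $B_i=B(x_i,r_i)$ among these, with $r_1\ge r_2\ge\cdots$, such that the balls $B(x_i,3r_i)$ cover $A$.

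Fix a smooth $\chi$ with $1_{B(0,3)}\le\chi\le1_{B(0,4)}$, and put
$$\chi_i=\chi\Big(\frac{\cdot-x_i}{r_i}\Big),\qquad \phi_i=\chi_i\prod_{l<i}(1-\chi_l).$$
Then $1_A\le\sum_i\phi_i\le1_{A_\delta}$.

Since the $B_l$ are disjoint, a point $y$ lies in at most $C$ of the balls $B(x_l,4r_l)$ with $r_l$ in any one dyadic interval. The sum of $1/r_l$ over the indices $l\le i$ with $y\in B(x_l,4r_l)$ is therefore at most $C/r_i$. Leibniz's rule gives $|\partial^\alpha\phi_i|\le Cr_i^{-|\alpha|}$ for $|\alpha|\le d+1$.

Visibility gives $b(x_i,r_i)\le t\mu(B_i)^2$ and $1\le t\mu(B_i)$. By lemma 4.1.4 below,
$$\Big|\int\phi_i\,d(\mu-\mu')\Big|\le C\big(\kappa\sqrt{b(x_i,r_i)}+\kappa^2\big)\le C\big(\kappa\sqrt t+\kappa^2t\big)\mu(B_i).$$
Sum over $i$, using $\sum_i\mu(B_i)\le1$. $\square$

**Lemma 4.1.4** *Let $\phi$ be smooth and supported in $B(x,4r)$, with $|\partial^\alpha\phi|\le r^{-|\alpha|}$ for $|\alpha|\le d+1$. With $\mu$, $\mu'$ and $\kappa$ as above,*
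$$\Big|\int\phi\,d(\mu-\mu')\Big|\le C\big(\kappa\sqrt{b(x,r)}+\kappa^2\big).$$

*Proof.* We may take $x=0$ and $r=1$. Put $\tau=\kappa\sqrt{b(0,1)}+\kappa^2$, and let $b'$ be the function $b$ for $\mu'$. The definition of $\kappa$ gives $|b-b'|\le2\kappa\sqrt b+\kappa^2$.

Choose a smooth radial $\psi$ supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1$ to $d$. A linear combination of dilates of a radial bump function has these properties. Put $\psi_j=2^{jd}\psi(2^j\cdot)$.

For $|z|\le5$ and $j\ge0$, (2.2) gives
$$b(z,2^{-j}v)\le b(0,5+v)\le C(1+v)^mb(0,1).$$
By (2.3), therefore,
$$|\psi_j*(\mu-\mu')(z)|\le C2^{jd}\tau\qquad(|z|\le5).\tag{4.1}$$

We use the Calderón-type identity
$$\phi=(\phi*\psi_0)*\psi_0+\sum_{j\ge0}\big[\phi*(\psi_{j+1}-\psi_j)\big]*(\psi_{j+1}+\psi_j),$$
in which the series telescopes and converges uniformly. The function $\phi*\psi_0$ and the functions in brackets are supported in $B(0,5)$. The first is bounded by $C$. By Taylor's formula, the $j$th bracket is bounded by $C2^{-j(d+1)}$. Integrating against $\mu-\mu'$ and using (4.1) gives the bound $C\tau\sum_j2^{-j}$. $\square$

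**Remark 4.1.5** An atom of mass greater than $1/t$ has $\rho_t=0$. Take $t=c\epsilon^2n/\log n$. Theorem 4.1.2 then shows that, apart from a total mass $\epsilon$, all such atoms are recovered at their exact positions, whatever the rest of the source may be.

## 4.2 The local minimax risk

**Theorem 4.2.1** *Let $0<\epsilon<1/2$. There is $K_0=K_0(d,\epsilon)$ such that, for each $K\ge K_0$, there is $C=C(d,\epsilon,K)$ with the following property. For all $\mu\in P(\mathbb R^d)$, $h>0$ and $n\ge2$,*
$$F_{Cn(\log n)^{2+m/2}}(Ch)-\epsilon\ \le\ \inf_{\hat\mu}\sup_{\mu'\in\mathcal N_n(\mu;\epsilon,K)}\mathbb E\,\Delta_h(\mu',\hat\mu)\ \le\ F_{n/(C\log n)}(h/C)+2\epsilon .$$
*The estimator of definition 4.1.1 satisfies the upper bound.*

*Proof.* The lower bound is theorem 3.1.1. For the upper bound, let $\mu'\in\mathcal N_n(\mu;\epsilon,K)$, and mark the quantities belonging to $\mu'$ with a prime.

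Suppose that (1.1) holds at $(x,x')$, and that $B(x,r)$ is $t$-visible for $\mu$, with $t\le n/2$. Its mass exceeds $2/n$, so
$$\mu'(B(x',Kr))\ge\mu(B(x,r))/(2K).$$
By (1.1) and (2.2),
$$b'(x',Kr)\le CKb(x,K^2r)+C/n\le CK^{1+2m}b(x,r).$$
Thus $B(x',Kr)$ is $C_1t$-visible for $\mu'$, where $C_1=C_1(d,K)$. It follows that
$$F'_{C_1t}(h/4)\le F_t(h/(4K))+\epsilon .$$

Theorem 4.1.2, applied to $\mu'$, gives
$$\mathbb E\Delta_h(\mu',\hat\mu_n)\le F_t(h/(4K))+\epsilon+C\sqrt{t\log n/n}+1/n .$$
Take $t=cn/\log n$ with $c$ small. The last two terms sum to at most $\epsilon$ when $n\ge2/\epsilon$. For smaller $n$ we may arrange that $t\le1$, in which case $F_t=1$. $\square$

# Chapter 5. Sources with Low-Dimensional Support

We now consider classes defined only by covering conditions on the support, with Wasserstein loss. Here the logarithms can be removed except in borderline cases. Constants in this chapter may depend on $s$, $p$ and $L$.

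## 5.1 Minimax rates

**Definition 5.1.1** Let $N(E,r)$ be the least number of balls of radius $r$ that cover $E$. Consider sources whose support $E$ lies in $B(0,1)$.

- The *Assouad class* $\mathcal A_s(L)$ consists of those with $N(E\cap B(x,R),r)\le L(R/r)^s$ for all $x$ and $0<r\le R$.
- The *box class* $\mathcal B_s(L)$ consists of those with $N(E,r)\le Lr^{-s}$ for $0<r\le1$.

**Theorem 5.1.2** *Let $1\le p<\infty$, and let $L$ be sufficiently large in terms of $d$ and $s$. Suppose that either*

*(a) $\mathcal P=\mathcal A_s(L)$, $0<s\le d$ and $s^*=\max(s,2s-m)$, or*

*(b) $\mathcal P=\mathcal B_s(L)$, $m<s\le d$ and $s^*=s(d+k)/d$.*

*If $s\ne m$ and $s^*\ne2p$, then*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,W_p(\mu,\hat\mu)\asymp n^{-1/\max(2p,s^*)}.$$
*In the excluded cases the lower bound holds, and the upper bound holds up to a power of $\log n$. One estimator, independent of $p$, $s$ and $L$, attains all the upper bounds.*

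*Proof.* We treat the two bounds in turn.

*Lower bound.* Two fixed points with masses $1/2\pm cn^{-1/2}$ give the bound $cn^{-1/(2p)}$, even for direct observations. Since $W_p\ge W_1$, it suffices to prove the bound $cn^{-1/s^*}$ for $W_1$.

Fix an $s$-regular probability measure $\lambda$ with support $E_0\subset B(0,1)$, such as a product of Cantor measures. For small $h$, choose points $x_1,\dots,x_{2q}\in B(0,R)$ at mutual distances at least $5h$, with $q\asymp h^{-s}$. In case (a), take them in $E_0$, with $R=1$. In case (b), take them on a lattice, with $R\asymp hq^{1/d}$. Let $\lambda_i$ be the image of $\lambda$ under $x\mapsto x_i+hx$.

If $s\le m$, let $\beta$ be a point mass at the origin. If $s>m$, let $\beta$ be uniform on the union of the discs $W\cap B(0,C_1R)$, where $W$ runs over the $m$-dimensional coordinate subspaces. By the Cauchy–Binet formula, for every $V$ some $W$ satisfies $|\det(\pi_V|_W)|\ge\binom dm^{-1/2}$. The singular values of $\pi_V|_W$ then lie in $[c,1]$. For $C_1$ large, it follows that $T\beta\ge cR^{-m}$ on $[B(0,2R)]$.

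For $\omega\in\{0,1\}^q$, put
$$\mu_\omega=\frac12\beta+\frac1{2q}\sum_{i=1}^q\lambda_{2i-\omega_i}.$$
After a fixed dilation, these sources belong to $\mathcal P$. Indeed, the support of $\beta$ satisfies both covering conditions. At scales below $h$ we cover each copy of $E_0$ separately. At scales $r\ge h$, the copies lie within $h$ of $E_0$ in case (a), and are covered by $C\max\{1,(R/r)^d\}\le Cr^{-s}$ balls in case (b).

Suppose that $\omega$ and $\omega'$ differ in one coordinate. If $s\le m$, the variational distance between the two sources is at most $Ch^s$. If $s>m$, then $I(\lambda_i,\lambda_i)\le Ch^{-m}$, and section 2.1 gives
$$\chi^2(T\mu_{\omega'},T\mu_\omega)\le CR^mq^{-2}h^{-m}\asymp h^{s^*}.$$
With $h=(c/n)^{1/s^*}$, the laws of the two samples are in either case at variational distance at most $1/2$.

The functions $f_i=(h-\operatorname{dist}(\cdot,B(x_{2i},h)))_+$ are $1$-Lipschitz and have disjoint supports. Hence
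$$W_1(\mu_\omega,\hat\mu)\ge\sum_i\Big|\int f_i\,d(\mu_\omega-\hat\mu)\Big|.$$
The integral $\int f_i\,d\mu_\omega$ depends only on $\omega_i$, and changes by $h/(2q)$ when $\omega_i$ is reversed. Assouad's lemma gives a risk of at least $ch$.

*Upper bound.* Put
$$\Gamma(r)=\sup_x\sum_{i\ge0}2^{-im}N(E\cap B(x,2^ir),r).$$
Proposition 5.2.2 below gives an estimator $\tilde\mu_n$ with
$$\mathbb EW_p^p(\mu,\tilde\mu_n)\le C\sum_{j\ge0}2^{-jp}\min\bigg\{1,\sqrt{\frac{N(E,2^{-j})\,\Gamma(2^{-j})}n}\bigg\}.\tag{5.1}$$
The $i$th covering number in $\Gamma(r)$ is at most $C\min(2^{is},r^{-s})$ in case (a), and at most $C\min(2^{id},r^{-s})$ in case (b). In both cases
$$N(E,r)\,\Gamma(r)\le Cr^{-s^*},$$
with an additional factor $\log(e/r)$ if $s=m$.

For $s\ne m$, the sum in (5.1) is then at most $Cn^{-p/s^*}$ if $s^*>2p$, and at most $Cn^{-1/2}$ if $s^*<2p$. The excluded cases cost a power of $\log n$. Jensen's inequality completes the proof. $\square$

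**Remark 5.1.3** For direct observations and $s\ne2p$, the rate over both classes is $n^{-1/\max(2p,s)}$; cf. [WB19]. Over the Assouad class, tomography thus costs nothing in the rate when $s<m$. This is the threshold of the Marstrand–Mattila projection theorem [Mat95, ch. 9]. For $m<s<d$, the two classes have different values of $s^*$, although their direct rates agree. For planar PET, case (b) gives $s^*=3s/2$, in agreement with the $N^{3/2}$ rule of [BDG78].

## 5.2 A coarse-to-fine estimator

The construction is a smooth analogue of the top-down allocation of noisy counts in [HVZ23]. Bounds for $W_p^p$ by errors summed over scales appear in [WB19] and, with mollifiers, in [Zig26]. In our bound, only the errors near the unknown support are counted.

**Definition 5.2.1** Let $\zeta_0,\zeta_1,\dots$ be independent with law $U_1$, and let $\psi$ be the density of $\sum_i2^{-i}\zeta_i$. It is radial and supported in $B(0,2)$. It is smooth, because its Fourier transform is an infinite product of factors that are bounded by $1$ and are each $O(|\xi|^{-1})$. With $\gamma$ as in lemma 2.2.1, put
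$$\tilde f_j(y)=\Big(\frac{2^{jd}}n\sum_{i=1}^n\gamma\big(2^j\operatorname{dist}(y,\ell_i)\big)\Big)_+ .$$

Given the data, define a Markov chain as follows. Let $\tilde Z_0$ have density proportional to $\tilde f_0U_3$. Given $\tilde Z_j=z$, let $\tilde Z_{j+1}$ have density proportional to $\tilde f_{j+1}(y)U_{2^{-j}}(y-z)$. If either function has integral zero, use its uniform factor alone. The chain converges, and $\tilde\mu_n$ is the law of its limit.

**Proposition 5.2.2** *Inequality (5.1) holds for every source with support $E\subset B(0,1)$, with $C=C(d,p)$.*

*Proof.* Let $X$ have law $\mu$, and put $Z_j=X+\sum_{i\ge j}2^{-i}\zeta_i$. Its density is $f_j=\mu*2^{jd}\psi(2^j\cdot)$. The sequence $(Z_j)$ converges to $X$. It is a Markov chain with transition density
$$f_{j+1}(y)\,U_{2^{-j}}(y-z)/f_j(z).$$
Couple the two chains maximally at each step for as long as they agree. If they first differ at index $j$, their limits are at distance at most $2^{3-j}$.

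For nonnegative functions $f$ and $g$, the variational distance between their normalizations is at most $\|f-g\|_1/\|f\|_1$. This remains true for $g=0$, whatever law is substituted for its normalization. Let $E_j=E+B(0,2^{3-j})$. The probability of a first difference at index $j+1$ is then at most
$$\int_{\{f_j>0\}}\int|\tilde f_{j+1}-f_{j+1}|(y)\,U_{2^{-j}}(y-z)\,dy\,dz\le\int_{E_{j+1}}|\tilde f_{j+1}-f_{j+1}|.$$
The corresponding bound holds at index $0$, since $B(0,3)\subset E_0$. Thus
$$W_p^p(\mu,\tilde\mu_n)\le C\sum_{j\ge0}2^{-jp}\min\Big\{1,\int_{E_j}|\tilde f_j-f_j|\Big\}.\tag{5.2}$$

Put $r=2^{-j}$. By (2.3), the expression defining $\tilde f_j(y)$ is unbiased for $f_j(y)$ before the positive part is taken. The decay of $\gamma$ and (2.2) give
$$\mathbb E\,\gamma\big(\operatorname{dist}(y,\ell_1)/r\big)^2\le C\sum_{i\ge0}2^{-2di}b(y,2^ir)\le Cb(y,r).$$
Hence $\mathbb E|\tilde f_j(y)-f_j(y)|\le Cr^{-d}\sqrt{b(y,r)/n}$.

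The volume of $E_j$ is at most $Cr^dN(E,r)$. By (2.2) and Fubini's theorem,
$$\int_{E_j}b(y,r)\,dy\le C\sup_x\sum_{i\ge0}2^{-im}\operatorname{vol}\big(E_j\cap B(x,2^ir)\big)\le Cr^d\,\Gamma(r).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\int_{E_j}|\tilde f_j-f_j|\le C\sqrt{N(E,r)\,\Gamma(r)/n}.$$
Taking expectations in (5.2) proves (5.1). $\square$

# Bibliography

[BBL05] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[BDG78] T. F. Budinger, S. E. Derenzo, W. L. Greenberg, G. T. Gullberg, and R. H. Huesman. Quantitative potentials of dynamic emission computed tomography. *J. Nucl. Med.*, 19:309–315, 1978.

[BS78] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York, 1978.

[Cho26] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

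[Don95] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.

[FH97] K. J. Falconer and J. D. Howroyd. Packing dimensions of projections and dimension profiles. *Math. Proc. Cambridge Philos. Soc.*, 121:269–286, 1997.

[HVZ23] Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. arXiv:2302.05552, 2023.

[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York, 2003.

[JS90] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18:251–280, 1990.

[KMW20] G. Kulaitis, A. Munk, and F. Werner. What is resolution? A statistical minimax testing perspective on super-resolution microscopy. arXiv:2005.07450, 2020.

[Kur94] A. Kuruc. *Probability Measure Estimation in Positron Emission Tomography Using Loss Functions Based on Sobolev Norms*. PhD thesis, Massachusetts Institute of Technology, 1994.

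[Mat95] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[MW24] M. Mauritz and B. Wirth. Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction. arXiv:2407.17135, 2024.

[Ros48] A. Rose. The sensitivity performance of the human eye on an absolute scale. *J. Opt. Soc. Amer.*, 38:196–208, 1948.

[TM26] F. Terzioglu and R. Murray. Stability of the $k$-plane transform on measures and Hölder-type comparisons of Wasserstein metrics. arXiv:2605.00375, 2026.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[Vil03] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, Providence, 2003.

[VV16] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *Proc. 48th ACM Symposium on Theory of Computing*, 2016.

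[WB19] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25:2620–2648, 2019.

[WF26] F. L. Wiegmann and N. L. Ford. Reconstruction-independent resolution limits in preclinical cone-beam micro-CT: a closed-form analysis. arXiv:2607.12998, 2026.

[Zig26] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.
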